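\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,bm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\title[NGD trains PINNs in polylogarithmic time]{Natural Gradient Descent Trains Physics-Informed Neural Networks for Nonlinear PDEs in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Natural gradient descent (NGD) trains small physics-informed neural networks (PINNs) to very high accuracy. Existing global guarantees do not account for this, since they concern the training loss at a width governed by the least eigenvalue of a Gram matrix, or the limit of infinite width. In this paper, we prove that damped NGD attains spectral accuracy from random initialization. We consider two-layer networks with trained hidden weights, and nonlinear PDEs whose solution can be reached along a smooth, linearly stable path. If the solution is analytic or of Gevrey class, then the trained network is $\epsilon$-close to the true solution in $C^p$, with width, sample size and number of iterations all polynomial in $\log(1/\epsilon)$. No lower bound on the Gram matrix is needed, and mini-batches are allowed. The result covers concave fully nonlinear elliptic equations, the two-dimensional Navier--Stokes equations and smooth three-dimensional Euler flows. For linear PDEs, $\mathcal{O}(\log\log(1/\epsilon))$ iterations suffice.
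\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} solve a partial differential equation (PDE) by minimizing the residual of a network at sampled points. They need no mesh and treat linear and nonlinear equations in the same way. However, their accuracy depends strongly on the optimizer. First-order methods usually stall at a moderate error, whereas natural gradient descent (NGD) gains several more digits with the same small networks \cite{MZ,Xu}.

Xu et al.\ \cite{Xu} gave a first explanation. For a linear PDE and a two-layer network with smooth activation, they proved that NGD drives the training loss to zero at a quadratic rate when the width is of order $\lambda_0^{-3}$. Here $\lambda_0$ is the least eigenvalue of the limiting Gram matrix, which tends to zero as the collocation points become dense. Their theorem does not bound the distance to the solution and does not apply to nonlinear equations. They list generalization and mini-batch NGD as open problems.

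The underlying question is how much work NGD needs to solve a PDE to accuracy $\epsilon$. For analytic solutions, the benchmark is the spectral method, whose number of unknowns is polynomial in $\log(1/\epsilon)$. The usual neural tangent kernel argument cannot reach this benchmark. It bounds the linearization error of a network of width $m$ by a power of $1/m$, so it requires $m$ to be a power of $1/\epsilon$. We show that NGD does reach the benchmark, for nonlinear equations and in terms of total running time.

\subsection{Contributions}
\begin{itemize}
\item We prove that NGD, applied to the standard PINN loss from random initialization, solves a broad class of nonlinear PDEs to accuracy $\epsilon$ in time polynomial in $\log(1/\epsilon)$ (Theorem \ref{thm:main} and Corollary \ref{cor:cost}). The error is measured against the true solution on the whole domain, and the batch may change at every step. To our knowledge, no such bound was known for PINNs with trained hidden weights, even for linear PDEs.

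\item For linear PDEs, we prove quadratic convergence to the true solution, down to the approximation error, with a width independent of the sample size and of the Gram matrix (Theorem \ref{thm:linear}).

\item We replace the positive definiteness of the Gram matrix by a geometric property. Up to an exponentially small term, the linearization error of the network lies in its own tangent space (Lemma \ref{lem:flat}), so later steps can remove it. For nonlinear PDEs, we construct a recursive damping schedule that does so.
\end{itemize}

\subsection{Related Works}

\textbf{First-order optimizers.} Gao, Gu and Ng \cite{GGN} proved convergence of the training loss under gradient descent for linear PDEs. Nie{\ss}en and M\"uller \cite{NM} obtained algebraic rates for projected gradient descent on the Poisson equation. Sirignano, Spiliopoulos and Cohen \cite{SSC} proved convergence to the solution for a class of semilinear elliptic equations as the width and the training time tend to infinity.

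\textbf{Second-order optimizers.} NGD and the Gauss--Newton method were analyzed for regression in \cite{ZMG,Cai,Cay}. For PINNs, the fast rates in \cite{Xu,BBC,Rat} rely on a Jacobian of full row rank or on a Polyak--{\L}ojasiewicz condition. Besides \cite{Xu}, the closest work is that of Riedl, Sirignano and Spiliopoulos \cite{RSS}. Without a spectral gap, they prove that regularized Newton and Gauss--Newton training converges to the solution of a linear PDE when first the width and then the number of steps tend to infinity. Their rates concern any fixed finite set of eigenmodes. Spectral convergence is known for the random feature method \cite{MY1,MY2}, in which the hidden weights are frozen and a linear PDE becomes a linear least-squares problem.

\textbf{Origin of the techniques.} Lemma \ref{lem:flat} is an approximate form of the range invariance condition from inverse problems \cite{KNS}. Its proof uses random quadrature in the spirit of \cite{CDL,Bach} and the integral representation of \cite{IM}. The symmetric initialization is standard \cite{COB}. Our warm-up follows the classical Newton path \cite{Deu}, and its analysis adapts the monotonicity argument for the Levenberg--Marquardt method \cite{Han}. The damping schedule has a recursive shape similar to multigrid W-cycles and to the silver step sizes \cite{AP}.

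\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The Euclidean and maximum norms of a vector are $|\cdot|$ and $|\cdot|_\infty$, and $W_1$ is the Wasserstein distance. For functions, $\|\cdot\|$ is the norm of $C^p(\bar\Omega;\R^q)$, and $\dist$ refers to this norm. The Fourier transform is normalized by $u(x)=\int\hat u(\xi)e^{\mathrm{i}\xi^Tx}d\xi$. The constants $c,C,C_0,C_1,N_0$ and those in $\mathcal{O}(\cdot)$ may depend on the PDE, its solution path, the activation and the exponent $b$ in \eqref{eq:par}. They do not depend on $N,m,n,\delta,\epsilon$ or the iteration.

\subsection{Organization of this Paper}
Section 2 describes the setting. Section 3 states the main lemmas and treats linear PDEs. Section 4 treats nonlinear PDEs, and Section 5 gives examples. Sections 6 and 7 discuss limitations and conclude. The proofs are in the Appendix.

\section{Problem Setup}

Let $\Omega\subset\R^d$ be a connected Lipschitz domain contained in the unit ball. For evolution equations, time is one of the $d$ coordinates. We seek $u:\bar\Omega\to\R^q$ satisfying
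\begin{equation}\label{eq:pde}
F_i(u)(x):=\Phi_i\big(x,\mathcal{D}u(x),\mathcal{D}u(x+z_i)\big)=0,\qquad x\in\Gamma_i,\quad i\in[I].
\end{equation}
These constraints comprise the equations and their initial and boundary conditions. Here $\mathcal{D}u$ lists the derivatives of order less than a fixed integer $p\ge1$, each $\Phi_i$ is a smooth scalar function, and $\Gamma_i$ and $\Gamma_i+z_i$ are compact subsets of $\bar\Omega$. The shifts $z_i$ serve only to express periodic conditions. Each $\Gamma_i$ carries a probability measure $\nu_i$ that gives mass at least $cs^d$ to every ball of radius $s\le1$ centered on $\Gamma_i$, such as normalized volume or surface measure. We write $F=(F_i)_{i\in[I]}$, and $F'(u)$ for its linearization.

\begin{assumption}\label{ass:pde}
There is a path $(u_t)_{t\in[0,1]}$ with $u_0=0$, such that $(t,x)\mapsto u_t(x)$ extends to a function in $C_c^\infty(\R\times\R^d;\R^q)$ and the following hold.

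(a) $F(u_t)=(1-t)F(0)$. In particular, $u^*:=u_1$ solves \eqref{eq:pde}.

(b) There is $\gamma\in(0,1]$ such that for all $t\in[0,1]$ and all smooth $e$,
\[
\|e\|_{L^2(\Omega)}\le C_0\|F'(u_t)e\|_\infty^{\gamma}\|e\|^{1-\gamma}.
\]
\end{assumption}

Part (a) says that the solution remains smooth while the data are switched on. If the PDE is linear, that is, if $F$ is affine, then it holds with $u_t=tu^*$ whenever $u^*$ is smooth. Part (b) is a weak form of linear stability, which permits a loss of derivatives.

Each of the $q$ components of $u$ is represented by its own two-layer network
\begin{equation}\label{eq:net}
\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^T\tilde x),\qquad \tilde x=(x^T,1)^T.
\end{equation}
We denote the resulting function by $\phi_\theta$. The trainable vector $\theta$ consists either of all hidden weights, as in \cite{Xu}, or of all hidden and output weights. Our results hold in both cases.

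\begin{assumption}\label{ass:act}
The function $\sigma:\R\to\R$ is not affine. It extends holomorphically to a strip $|\operatorname{Im}z|<c$, on which $|\sigma''(z)|\le Ce^{-c|\operatorname{Re}z|}$.
\end{assumption}

This holds for the hyperbolic tangent, logistic, softplus, swish and GELU functions. Let $N$ be a large integer, which plays the role of a resolution, and let $m$ be even. For $r\le m/2$, we draw $w_r(0)$ independently and uniformly from $[-N,N]^{d+1}$, and set
\[
w_{r+m/2}(0)=w_r(0),\qquad a_r(0)=1,\qquad a_{r+m/2}(0)=-1.
\]
Thus $\phi_{\theta(0)}=0$.

The batch at step $k$ consists of $n$ independent points $x^k_{i1},\dots,x^k_{in}$ from each $\nu_i$. The dependence between different batches is arbitrary. This includes full-batch training, fresh samples at each step, and mini-batches drawn without replacement from a fixed data set. For $g=(g_i)_{i\in[I]}$, let $S_kg=(n^{-1/2}g_i(x^k_{ij}))_{i,j}$. The loss is $\frac12|S_kF(\phi_\theta)|^2$. Let $\bm r(k)=S_kF(\phi_{\theta(k)})$, and let $\bm J(k)$ be its Jacobian in $\theta$. NGD with learning rate $\eta_k$ and damping $\lambda_k>0$ is
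\begin{equation}\label{eq:ngd}
\theta(k+1)=\theta(k)+\eta_k\Delta(k),\qquad
\Delta(k)=-\bm J(k)^T\big(\bm J(k)\bm J(k)^T+\lambda_k\bm I\big)^{-1}\bm r(k).
\end{equation}
This is the update of \cite{Xu} with the usual Levenberg--Marquardt term.

Throughout the paper, we fix $b\ge20(2p+d)(d+2)/\gamma$, let $\delta\in(0,1)$, and take
\begin{equation}\label{eq:par}
h=N^{-b},\qquad \Lambda=h^{-1/10},\qquad m,n\ge h^{-25(d+3)}\log(2/\delta).
\end{equation}
No relation between $m$ and $n$ is required. For $u\in C_c^\infty(\R^d;\R^q)$, define
\[
\tau_N(u)=e^{-N/\log N}+\int_{|\xi|>N/2}(1+|\xi|)^p|\hat u(\xi)|\,d\xi .
\]
We fix an extension of $u^*$ in $C_c^\infty$, and call an integer $\ell\ge1$ \emph{admissible} if $\tau_N(u^*)\le h^{10\cdot2^\ell}$.

The quantity $\tau_N(u^*)$ decays faster than every power of $N$. We say that $u^*$ is of \emph{Gevrey class} $\kappa>1$ if the extension can be chosen with $|\partial^\alpha u^*|\le C^{|\alpha|+1}(\alpha!)^\kappa$ for all $\alpha$. In that case $\tau_N(u^*)\le C\exp(-cN^{1/\kappa})$. A function analytic near $\bar\Omega$ belongs to every such class.

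\section{Improved Results of NGD for Linear PDEs}

Let $\mathcal G$ be the following event. In each network, the empirical measure of the $w_r(0)$ is within $W_1$-distance $h$ of its law. For each $i\in[I]$ and $k\le h^{-11}$, the empirical measure of the $x^k_{ij}$ is within $W_1$-distance $h^{25}$ of $\nu_i$. By \eqref{eq:par}, Lemma \ref{lem:W} and a union bound, $\mathbb P(\mathcal G)\ge1-\delta$ for large $N$.

All lemmas in Sections 3 and 4 hold on $\mathcal G$, under Assumptions \ref{ass:pde} and \ref{ass:act}, for $N\ge N_0$ and $k\le h^{-11}$. They apply to nonlinear PDEs as well.

Let $T_\theta v$ be the derivative of $\phi_\theta$ in the direction $v$, and put $T_0=T_{\theta(0)}$. Let $\PP$ be the space of $\R^q$-valued polynomials of degree at most $N^3$ in each variable. Define
\begin{gather*}
|v|_*=\max\{|v|,h^{-3}|v|_\infty\},\qquad \Theta=\{\theta:|\theta-\theta(0)|_*\le h^{-2}\},\\
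\K(R,\rho)=\{T_0v+e:\ |v|\le R,\ \|e\|\le\rho\}.
\end{gather*}
Thus an error in $\K(R,\rho)$ can be reduced to size $\rho$, to first order, by a parameter change of length $R$.

\begin{lemma}\label{lem:flat}
For all $\theta,\theta'\in\Theta$ and all $v$, the following hold.

(1) $\|T_\theta v\|\le\Lambda|v|$ and $\dist(T_\theta v,\PP)\le e^{-2N}|v|$.

(2) There is $v'$ with $|v'-v|\le h^{30}|v|$ and $\|T_\theta v-T_{\theta'}v'\|\le e^{-2N}|v|$.

(3) $\phi_{\theta'}-\phi_\theta-T_\theta(\theta'-\theta)\in\K(h^{30}|\theta'-\theta|^2,e^{-2N})$.

(4) If $u\in C_c^\infty$ and $\|\hat u\|_{L^1}\le\sqrt N$, then $u\in\K(\Lambda,C\tau_N(u))$.
\end{lemma}

The next lemma transfers the stability of the PDE to each batch.

\begin{lemma}\label{lem:stab}
If $\|u-u_t\|\le h$ for some $t$, or if $F$ is affine, then for all $e$,
\[
\|e\|\le\Lambda|S_kF'(u)e|+C\Lambda\dist(e,\PP).
\]
\end{lemma}

As in \cite{Xu}, we must control each neuron separately. The following lemma does so even when the damping is exponentially small.

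\begin{lemma}\label{lem:deloc}
If $\theta(k)\in\Theta$, $\|\phi_{\theta(k)}\|\le1+\max_t\|u_t\|$ and $\lambda_k\ge e^{-N}$, then
\[
|\Delta(k)|_\infty\le h^{30}\big(|\Delta(k)|+e^{-N}\big).
\]
In particular, $|\Delta(k)|_*\le|\Delta(k)|+e^{-N}$.
\end{lemma}

These facts yield a recursion for the error $E(k)=\phi_{\theta(k)}-u^*$.

\begin{lemma}\label{lem:step}
Let $\theta(k)\in\Theta$ and $E(k)\in\K(R,\rho)$, where $R\le h^{-2}$ and $\rho\ge e^{-N}$. Suppose that either $\|E(k)\|\le\min\{h,\sqrt\rho\}$, or $F$ is affine and $\|\phi_{\theta(k)}\|\le1+\|u^*\|$. Let $\eta_k=1$ and $\mu=\sqrt{\lambda_k}$ with $e^{-N}\le\lambda_k\le1$. Then
\[
|\Delta(k)|_*\le2R+C_1\rho/\mu .
\]
If moreover $\theta(k+1)\in\Theta$, then $E(k+1)\in\K\big(h^{30}|\Delta(k)|^2,\,C\Lambda(\rho+\mu R)\big)$.
\end{lemma}

With $\mu=\rho/R$, one step essentially squares $R$ and loses only a factor $C\Lambda$ in $\rho$. Accordingly, for $0\le i\le j$ we define
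\begin{equation}\label{eq:levels}
\omega_j=h^{2^j+j+3},\quad \rho_{i,j}=h^{j-i+1}\omega_j,\quad
R_i=\begin{cases}h^{-1},&i=0,\\ h\omega_i,&i\ge1,\end{cases}\quad
\lambda_{i,j}=\Big(\frac{\rho_{i,j}}{R_i}\Big)^2.
\end{equation}

\begin{theorem}\label{thm:linear}
Let $F$ be affine. Under Assumptions \ref{ass:pde} and \ref{ass:act}, let $N\ge N_0$, choose $m,n$ as in \eqref{eq:par}, and let $\ell$ be admissible. Set $\eta_k=1$ and $\lambda_k=\lambda_{k,\ell}$ for $0\le k<\ell$. Then with probability at least $1-\delta$,
\[
\|\phi_{\theta(k)}-u^*\|_{C^p(\bar\Omega)}\le h^{2^k},\qquad k=1,\dots,\ell.
\]
\end{theorem}

\begin{remark}
Corollary 4.9 of \cite{Xu} gives quadratic convergence of the training loss at a width of order $\lambda_0^{-3}$. With a different initialization and with damping, Theorem \ref{thm:linear} gives this rate for the true error. An argument through the least eigenvalue is not available here. By Lemma \ref{lem:flat}(1), $\bm J(k)$ is within $Ce^{-2N}$ of a matrix of rank at most $\dim\PP<n$, so the least eigenvalue of the Gram matrix is at most $Ce^{-4N}$.
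\end{remark}

\section{Convergence of NGD for Nonlinear PDEs}

For nonlinear PDEs, two new difficulties arise. First, the initial network is far from $u^*$. We therefore begin with a warm-up at a small learning rate, during which the network follows the path $u_t$. The algorithm does not need to know this path.

\begin{lemma}\label{lem:warm}
Let $K_0=\lceil5h^{-10}\log(1/h)\rceil$ and $\eta_k=\lambda_k=h^{10}$ for $0\le k<K_0$. Then
\[
\|E(K_0)\|\le\omega_0,\qquad|\theta(K_0)-\theta(0)|_*\le\Lambda^3.
\]
\end{lemma}

Second, the nonlinearities of the PDE and of the network interfere. By Lemma \ref{lem:step}, a step aimed at accuracy $\rho$ requires the current error to be below $\sqrt\rho$. That step may have length of order $R$, and may leave a linearization error much larger than $\sqrt\rho$. We cannot then repeat the step. However, by Lemma \ref{lem:flat}(3), removing this error is a problem of the same kind with a much smaller $R$.

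This leads to the following sequences of damping parameters. Let $\mathsf S(j,j)$ be empty, and for $i<j$ define by concatenation
\begin{equation}\label{eq:sched}
\mathsf S(i,j)=\big(\mathsf S(i,j-1),\ \lambda_{i,j},\ \mathsf S(i+1,j)\big).
\end{equation}
The sequence $\mathsf S(i,j)$ has $2^{j-i}-1$ entries and depends on the problem only through $h$. For example,
\[
\mathsf S(0,3)=(\lambda_{0,1},\lambda_{0,2},\lambda_{1,2},\lambda_{0,3},\lambda_{1,2},\lambda_{1,3},\lambda_{2,3}).
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:pde} and \ref{ass:act}, let $N\ge N_0$, choose $m,n$ as in \eqref{eq:par}, and let $\ell$ be admissible. Run the warm-up of Lemma \ref{lem:warm}, and continue with learning rate $1$ and damping sequence $\mathsf S(0,\ell)$. Then with probability at least $1-\delta$,
\[
\|\phi_{\theta(K_0+k)}-u^*\|_{C^p(\bar\Omega)}\le h^{k+1},\qquad k=0,1,3,7,\dots,2^\ell-1.
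\]
\end{theorem}

\begin{corollary}\label{cor:cost}
Under Assumptions \ref{ass:pde} and \ref{ass:act}, let $u^*$ be of Gevrey class $\kappa$. There is an exponent $A=A(d,p,\gamma,\kappa)$ with the following property. For all sufficiently small $\epsilon$, NGD with $N=\lceil\log^{\kappa+1}(1/\epsilon)\rceil$ finds, with probability at least $1-\delta$, a network satisfying
\[
\|\phi_\theta-u^*\|_{C^p(\bar\Omega)}\le\epsilon .
\]
The width, the batch size, the number of iterations and the total number of arithmetic operations and function evaluations are all at most
\[
\big(\log(1/\epsilon)+\log(2/\delta)\big)^A.
\]
For linear PDEs, $\mathcal O(\log\log(1/\epsilon))$ iterations suffice. If $u^*$ is only smooth, then for fixed $\delta$ and every $\vartheta>0$, a suitable choice of $N$ gives total cost $\mathcal O_{\vartheta,\delta}(\epsilon^{-\vartheta})$.
\end{corollary}

\begin{remark}
A power of $\log(1/\epsilon)$ that grows with $d$ is the natural benchmark. Consider a deterministic method for the Poisson problem on the unit ball that reads the data at $n$ points. By counting dimensions, there is a polynomial $P$ of degree $\mathcal O(n^{1/d})$ with $\sup_\Omega|P|=1$ whose data vanish at the points read for the zero solution. On the complex ball of radius $2$, we have $|P|\le\exp(Cn^{1/d})$. Among solutions bounded by $1$ on that ball, the worst-case error is therefore at least $\exp(-Cn^{1/d})$. Such a method needs $n\ge c\log^d(1/\epsilon)$.
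\end{remark}

Theorem \ref{thm:main} uses the unmodified PINN loss. If the loss may vary during the warm-up, as in curriculum training \cite{Kri}, then any stable homotopy can be used.

\begin{proposition}\label{prop:cont}
Let $F^t$, $t\in[0,1]$, be problems of the form \eqref{eq:pde} in which the $\Phi_i$ also depend smoothly on $t$, with $F^1=F$. Suppose that Assumption \ref{ass:pde} holds with $F^t(u_t)=0$ in (a) and with $(F^t)'(u_t)$ in (b). Replace the warm-up by $K_0=\lceil h^{-5}\rceil$ steps with $\eta_k=1$ and $\lambda_k=h^{10}$, where step $k$ uses the loss of $F^{(k+1)/K_0}$. Then Theorem \ref{thm:main} and the resulting cost bounds remain true.
\end{proposition}

\section{Examples}

In the examples, $p=3$ and the sampling measures are uniform. A dilation of all coordinates places the domain in the unit ball.

\begin{proposition}\label{prop:ell}
Assumption \ref{ass:pde} holds with $\gamma=1$ in the following cases.

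(1) The heat equation with initial and Dirichlet data considered in \cite{Xu}, or the Dirichlet problem for the Poisson equation, whenever the solution is smooth on $\bar\Omega$.

(2) The problem $G(D^2u)-\psi(u)=f$ in $\Omega$, $u=g$ on $\partial\Omega$. Here $\partial\Omega,f,g,G,\psi$ are smooth, $G$ is concave and uniformly elliptic, and $\psi$ is nondecreasing. If these data are analytic, then $u^*$ is analytic near $\bar\Omega$.
\end{proposition}

Next, consider the incompressible flow equations for a velocity $V(s,y)$ and a pressure $P(s,y)$, with viscosity $\nu\ge0$:
\begin{equation}\label{eq:NS}
\partial_sV+V\cdot\nabla V-\nu\Delta V+\nabla P=0,\qquad\nabla\cdot V=0,\qquad V(0,\cdot)=V^0.
\end{equation}
The domain is $\Omega=(0,T)\times(0,L)^{d-1}$, and $V^0$ is smooth, periodic and divergence free. We include the periodicity of $V$, $\nabla V$ and $P$, and the normalization $P(s,0)=0$, among the constraints.

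\begin{proposition}\label{prop:NS}
For \eqref{eq:NS} in two or three space dimensions, the following hold with $\gamma=1/(d+6)$.

(1) For the two-dimensional Navier--Stokes equations, Assumption \ref{ass:pde} holds for all $V^0$ and $T$.

(2) For the Euler equations, it holds whenever a smooth solution exists on $[0,T]$.

(3) For the three-dimensional Navier--Stokes equations, Proposition \ref{prop:cont} applies whenever a smooth solution exists on $[0,T]$.

In each case, $u^*$ is of Gevrey class $2$ if $V^0$ is analytic.
\end{proposition}

None of these statements requires small data.

\section{Limitations}
Our exponents are large and have not been optimized, so the theorems describe how the cost grows with the accuracy and do not supply practical hyperparameters. We assume exact arithmetic and smooth solutions. The damping follows a prescribed schedule, and we do not analyze adaptive rules. The proof uses bounded initial weights whose scale grows with the resolution, and it does not cover the Gaussian initialization or the $\mathrm{ReLU}^3$ activation of \cite{Xu}. Each neuron stays near its initial position, so the results do not address feature learning.

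\section{Conclusion and Discussion}
We have shown that NGD trains randomly initialized two-layer PINNs to spectral accuracy for a broad class of nonlinear PDEs, with approximation, sampling and optimization errors all included. The least eigenvalue of the Gram matrix plays no role. The proof rests on the stability of the PDE and on the ability of the network to correct its own linearization error. It remains open whether deep networks have the same ability, and what the optimal exponent in Corollary \ref{cor:cost} is.

\appendix
\section{Proof of Section 3}

We work on $\mathcal G$ and take $N$ large. In particular, any fixed constant is smaller than any fixed positive power of $N$, and $e^{-N}$ is smaller than any fixed power of $h$. Put $M=N^3$. By \eqref{eq:par},
\begin{equation}\label{eq:sizes}
m^{-1/2}\le h^{40},\qquad
\Lambda\ge N\max\big\{N^p,\ N^2M^{d+3},\ M^{(2p+d)(d+2)/(2\gamma)}\big\}.
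\end{equation}
Let $\|g\|_{\mathrm{Lip}}$ be the sum of the supremum norm and the Lipschitz constant. Since $F$ involves only derivatives of order less than $p$, for $u,\tilde u$ in a fixed bounded subset of $C^p$ we have
\begin{equation}\label{eq:F}
\begin{gathered}
\|F(u)\|_{\mathrm{Lip}}\le C,\qquad\|F'(u)e\|_{\mathrm{Lip}}\le C\|e\|,\qquad
\|(F'(u)-F'(\tilde u))e\|_\infty\le C\|u-\tilde u\|\|e\|,\\
\|F(\tilde u)-F(u)-F'(u)(\tilde u-u)\|_\infty\le C\|\tilde u-u\|^2 .
\end{gathered}
\end{equation}
Writing $\|g\|_{L^2}^2=\sum_i\int g_i^2\,d\nu_i$, we also have
\begin{equation}\label{eq:batch}
|S_kg|\le C\|g\|_\infty,\qquad\big||S_kg|^2-\|g\|_{L^2}^2\big|\le Ch^{25}\|g\|_{\mathrm{Lip}}^2.
\end{equation}
When a single step is considered, we drop the index $k$ and put $\zeta=\bm r+\bm J\Delta$. Note that $\bm J=S_kF'(\phi_\theta)T_\theta$. The direction $\Delta$ minimizes $|\bm r+\bm Jv|^2+\lambda|v|^2$, so
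\begin{equation}\label{eq:opt}
\bm J^T\zeta=-\lambda\Delta,\qquad|\zeta|^2+\lambda|\Delta|^2\le|\bm r+\bm Jv|^2+\lambda|v|^2\quad\text{for all }v.
\end{equation}

\subsection{Proof of Lemma \ref{lem:flat}}
Let $B=[-N-h,N+h]^{d+1}$. For $\theta\in\Theta$, every coordinate is within $h$ of its initial value. Hence $w_r\in B$ and $1/2\le|a_r|\le2$.

Call a function an \emph{atom} if one of its $q$ components equals $\partial_w^\alpha\sigma(w^T\tilde x)$, with $w\in B$ and $1\le|\alpha|\le2$, and the others vanish. If the output weights are trained, we also allow $\alpha=0$. Let $\A$ be the closed convex hull in $C^p$ of the atoms and their negatives. We first show that every tangent space nearly contains $\A$.

\begin{lemma}\label{lem:atom}
Let $f\in\A$ and $\theta\in\Theta$. Then $\|f\|\le CN^p$ and $\dist(f,\PP)\le Ce^{-3N}$. Moreover, there is $v$ with
\[
|v|\le\Lambda/N^2,\qquad\|f-T_\theta v\|\le e^{-2N}.
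\]
\end{lemma}

\begin{proof}
Each conclusion defines a closed, convex and symmetric set of functions, so we may assume that $f$ is an atom. The first bound follows from Assumption \ref{ass:act} and Cauchy's estimates. The second follows from Lemma \ref{lem:cheb}.

Let $Q$ be a polynomial on $B$ of degree at most $M$ in each variable. The empirical measure of the current $w_r$ is within $W_1$-distance $Ch$ of the uniform measure on $B$. By \eqref{eq:markov}, the Lipschitz constant of $Q^2$ is at most $CM^2\|Q\|_\infty^2$, and
\[
\|Q\|_\infty^2\le(M+1)^{2d+2}\Big(\frac1m\sum_{r=1}^mQ(w_r)^2+ChM^2\|Q\|_\infty^2\Big).
\]
By \eqref{eq:sizes}, the last term can be absorbed into the left side. Using \eqref{eq:markov} again, for $w\in B$ and $|\beta|\le1$ we obtain
\[
|\partial^\beta Q(w)|\le CM^{d+3}\Big(\frac1m\sum_{r=1}^mQ(w_r)^2\Big)^{1/2}.
\]
By the Riesz representation theorem, there is $\bm c\in\R^m$, depending on $w$ and $\beta$ but not on $Q$, such that
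\begin{equation}\label{eq:quad}
|\bm c|\le CM^{d+3},\qquad\partial^\beta Q(w)=\frac1{\sqrt m}\sum_{r=1}^mc_rQ(w_r).
\end{equation}

Suppose that the nonzero component of $f$ is $\partial_w^\beta\partial_{w_j}\sigma(w^T\tilde x)$. In the corresponding network, let $v$ have entry $c_r/a_r$ at the $j$-th coordinate of $w_r$ for each $r$. Let all other entries be zero. Then the nonzero component of $T_\theta v$ is
\[
\frac1{\sqrt m}\sum_{r=1}^mc_r\,\partial_{w_j}\sigma(w^T\tilde x)\big|_{w=w_r}.
\]
Apply \eqref{eq:quad} to $Q=\partial_{w_j}\Pi(\cdot,x)$, with $\Pi$ from Lemma \ref{lem:cheb}. Since $\bm c$ does not depend on $x$, this gives
\[
\|f-T_\theta v\|\le C(1+|\bm c|)e^{-3N}\le e^{-2N}.
\]
If $\alpha=0$, we instead take $\beta=0$ and $Q=\Pi(\cdot,x)$, and place $c_r$ at the coordinate $a_r$. In both cases $|v|\le2|\bm c|\le\Lambda/N^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
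Each first or second partial derivative of $\phi_\theta$ in $\theta$ lies in $2m^{-1/2}\A$, and mixed derivatives between different neurons vanish. Thus, by the Cauchy--Schwarz inequality,
\[
T_\theta v\in C|v|\A,\qquad\partial_\theta^2\phi_\theta[v,\tilde v]\in Cm^{-1/2}|v||\tilde v|\A .
\]
The first inclusion and Lemma \ref{lem:atom} give (1). Integrating the second along a segment in the convex set $\Theta$ gives
\[
(T_\theta-T_{\theta'})v\in Ch^{38}|v|\A,\qquad
\phi_{\theta'}-\phi_\theta-T_\theta(\theta'-\theta)\in Ch^{40}|\theta'-\theta|^2\A .
\]
Applying Lemma \ref{lem:atom} at $\theta'$ and at $\theta(0)$ proves (2) and (3), respectively.

For (4), the Fourier transform of $\sigma''$ is analytic and not identically zero. Hence there is $\varpi\in[1,2]$ with $Z:=\int\sigma''(z)e^{-\mathrm i\varpi z}dz\ne0$. A change of variables gives
\[
u(x)=\frac1Z\int_{\R^d}\hat u(\xi)\int_\R\sigma''\Big(\frac{\xi^Tx}{\varpi}+z\Big)e^{-\mathrm i\varpi z}\,dz\,d\xi .
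\]
Discarding $|\xi|>N/2$ changes this function by at most $C\tau_N(u)$ in $C^p$. If $|\xi|\le N/2$ and $|z|>N$, then the argument of $\sigma''$ has modulus at least $|z|/2$. All derivatives of $\sigma''$ decay exponentially, so discarding this region costs at most $CN^{p+1}e^{-cN}\le\tau_N(u)$. The real part of the remaining integral lies in $CN\|\hat u\|_{L^1}\A\subset N^2\A$. Lemma \ref{lem:atom} at $\theta(0)$ now gives (4).
\end{proof}

We record three consequences of parts (1)--(3). For $\theta,\theta'\in\Theta$,
\begin{gather}
\phi_{\theta'}-\phi_\theta\in\K(2|\theta'-\theta|,e^{-N}),\label{eq:persist}\\
\|(T_\theta-T_{\theta'})v\|\le h^{29}|v|,\qquad
\|\phi_{\theta'}-\phi_\theta-T_\theta(\theta'-\theta)\|\le h^{29}|\theta'-\theta|^2+e^{-2N}.\label{eq:lin}
\end{gather}

\subsection{Proof of Lemma \ref{lem:stab}}
\begin{proof}
Let $P\in\PP$ with $\|P\|=1$, and put $g=F'(u_t)P$. Lemma \ref{lem:inv} and Assumption \ref{ass:pde}(b) give
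\[
\|g\|_\infty\ge s:=cM^{-(2p+d)/\gamma}.
\]
Since $\|g\|_{\mathrm{Lip}}\le C$, some $|g_i|$ is at least $s/2$ on the part of $\Gamma_i$ in a ball of radius $cs$ centered on $\Gamma_i$. Thus $\|g\|_{L^2}^2\ge cs^{d+2}$. By \eqref{eq:sizes} and \eqref{eq:batch}, $|S_kg|\ge2/\Lambda$.

Replacing $u_t$ by $u$ changes $S_kg$ by at most $Ch$, and does not change it if $F$ is affine. Hence $\|P\|\le\Lambda|S_kF'(u)P|$ for all $P\in\PP$. Applying this to a best approximation $P$ of $e$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:deloc}}
\begin{proof}
Let $\bm e_j$ be a coordinate vector. Since $T_\theta\bm e_j\in2m^{-1/2}\A$, Lemma \ref{lem:atom} gives $v$ with
\[
|v|\le\Lambda m^{-1/2},\qquad|\bm J\bm e_j-\bm Jv|\le Cm^{-1/2}e^{-2N}.
\]
By \eqref{eq:opt}, we have $|\zeta|\le|\bm r|\le C$ and
\[
\lambda|\Delta_j|=|\langle\bm J\bm e_j,\zeta\rangle|\le|\langle v,\bm J^T\zeta\rangle|+Cm^{-1/2}e^{-2N}
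\le m^{-1/2}\big(\lambda\Lambda|\Delta|+Ce^{-2N}\big).
\]
We divide by $\lambda\ge e^{-N}$ and use \eqref{eq:sizes}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
Since $F(u^*)=0$, either hypothesis gives $|\bm r-S_kF'(\phi_\theta)E|\le C\rho$. By Lemma \ref{lem:flat}(2), there is $v$ with $|v|\le2R$ and $\|E-T_\theta v\|\le2\rho$. Thus $|\bm r-\bm Jv|\le C\rho$. Using $-v$ in \eqref{eq:opt} yields
\[
\max\{|\zeta|,\mu|\Delta|\}\le C\rho+2\mu R .
\]
The bound on $|\Delta|_*$ follows from Lemma \ref{lem:deloc}, because $e^{-N}\le\rho/\mu$.

Now suppose that $\theta+\Delta\in\Theta$, and let $e=E+T_\theta\Delta$. Lemma \ref{lem:flat}(1) gives $\dist(e,\PP)\le2\rho$, and we have $|S_kF'(\phi_\theta)e|\le|\zeta|+C\rho$. Hence $\|e\|\le C\Lambda(\rho+\mu R)$ by Lemma \ref{lem:stab}. The new error is $e$ plus the remainder in Lemma \ref{lem:flat}(3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
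Let $\ell$ be admissible. Then $e^{-N}\le\tau_N(u^*)\le h^{10\cdot2^\ell}\le(h\rho_{0,\ell})^2$, and in particular $2^\ell\le N$. From \eqref{eq:levels} and the identity $\omega_{j-1}^2=h^{j+1}\omega_j$, for $0\le i<j\le\ell$ we get
\begin{equation}\label{eq:arith}
\begin{gathered}
e^{-N}\le\lambda_{i,j}\le1,\qquad e^{-N}\le\rho_{i,j}\le\rho_{i,j-1},\qquad\omega_{j-1}^2\le\rho_{i,j},\\
\rho_{i+1,j}=\rho_{i,j}/h,\qquad h^{10}R_i^2\le R_{i+1}\le hR_i .
\end{gathered}
\end{equation}
By Lemma \ref{lem:flat}(1), for $j\ge1$ we also have
\begin{equation}\label{eq:base}
e\in\K(R_j,\rho_{j,j})\quad\Longrightarrow\quad\|e\|\le(\Lambda+1)h\omega_j\le\omega_j.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
We show by induction that, for $0\le k\le\ell$,
\[
E(k)\in\K(R_k,\rho_{k,\ell}),\qquad|\theta(k)-\theta(0)|_*\le(2+C_1)\sum_{i<k}R_i .
\]
The last expression is at most $C/h$, so the second bound implies $\theta(k)\in\Theta$. For $k\ge1$, the first inclusion and \eqref{eq:base} imply $\|E(k)\|\le\omega_k\le h^{2^k}$, which is the assertion of the theorem.

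The case $k=0$ follows from Lemma \ref{lem:flat}(4), since $E(0)=-u^*$. Suppose that the claim holds for some $k<\ell$. Then $\|\phi_{\theta(k)}\|\le1+\|u^*\|$, and Lemma \ref{lem:step} applies with $\mu R_k=\rho_{k,\ell}$. It gives $|\Delta(k)|_*\le(2+C_1)R_k$, so $\theta(k+1)\in\Theta$. By the same lemma and \eqref{eq:arith},
\[
E(k+1)\in\K(Ch^{30}R_k^2,C\Lambda\rho_{k,\ell})\subset\K(R_{k+1},\rho_{k+1,\ell}).\qedhere
\]
\end{proof}

\section{Proof of Section 4}

We first lift the path $u_t$ to parameter space. Put $\mu=h^5$, and let $0=t_0<t_1<\dots\le1$ be any grid. The difference quotients
\[
D_k=\frac{u_{t_{k+1}}-u_{t_k}}{t_{k+1}-t_k}
\]
have a common compact support and uniformly bounded derivatives of each order. Hence $\|\hat D_k\|_{L^1}\le C$, and $\tau_N(D_k)$ decays faster than every power of $N$, uniformly in $k$ and in the grid. By Lemma \ref{lem:flat}(4), there are $y_k$ with $|y_k|\le\Lambda$ and $\|T_0y_k-D_k\|\le\mu^2$. Define
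\[
\bar\theta_k=\theta(0)+\sum_{j<k}(t_{j+1}-t_j)y_j,\qquad v_k=\theta(k)-\bar\theta_k,\qquad e_k=\phi_{\theta(k)}-u_{t_k}.
\]
Then $|\bar\theta_k-\theta(0)|\le\Lambda$ and $\|T_0(\bar\theta_k-\theta(0))-u_{t_k}\|\le\mu^2$. By \eqref{eq:lin},
\begin{equation}\label{eq:lift}
\|\phi_\theta-u_{t_k}-T_\theta(\theta-\bar\theta_k)\|\le2\mu^2\qquad\text{if }\theta\in\Theta\text{ and }|\theta-\bar\theta_k|\le3\Lambda.
\end{equation}

\subsection{Proof of Lemma \ref{lem:warm}}
Here $\eta=\lambda=\mu^2$. Take $t_k=1-(1-\eta)^k$, and define
\[
Z_k=F(\phi_{\theta(k)})-(1-t_k)F(0),\qquad
\mathcal V_k=\big(|S_kZ_k|^2+\mu^2|v_k|^2+\mu^2\big)^{1/2}.
\]
The quantity $\mathcal V_k$ measures the distance to the path in residual space and in parameter space. Its weights are chosen so that the leading terms in its increment cancel. Our induction hypothesis is the following.

\begin{condition}\label{cond}
At iteration $k$, we have $|\theta(k)-\theta(0)|_*\le\Lambda^3$, $\|e_k\|\le h$ and $\mathcal V_k\le2\Lambda\mu$.
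\end{condition}

\begin{proof}[Proof of Lemma \ref{lem:warm}]
Condition \ref{cond} holds at $k=0$, where $\mathcal V_0=\mu$. Suppose that it holds at iterations $0,\dots,k$, with $k<K_0$. Write $\theta=\theta(k)$ and $z=S_kZ_k$.

\emph{Step 1: distance to the path.} We have $|v_k|\le2\Lambda$. Thus \eqref{eq:lift} and Lemma \ref{lem:flat}(1) give $\dist(e_k,\PP)\le3\mu^2$. Assumption \ref{ass:pde}(a) and \eqref{eq:F} give $z=S_kF'(\phi_\theta)e_k+\mathcal O(\|e_k\|^2)$. By Lemma \ref{lem:stab},
\[
\|e_k\|\le\Lambda|z|+C\Lambda(\|e_k\|^2+\mu^2).
\]
Since $C\Lambda h\le1/2$, the quadratic term can be absorbed. Using \eqref{eq:lift} again, we obtain
\begin{equation}\label{eq:w1}
\|e_k\|\le C\Lambda^2\mu,\qquad|z-\bm Jv_k|\le C\Lambda^4\mu^2 .
\end{equation}

\emph{Step 2: size of the update.} Assumption \ref{ass:pde}(a) gives $F'(u_{t_k})D_k=-F(0)+\mathcal O(\eta)$. By \eqref{eq:F}, \eqref{eq:lin} and \eqref{eq:w1}, it follows that $\bm Jy_k=-S_kF(0)+\mathcal O(\Lambda^2\mu)$. Since $\bm r=z+(1-t_k)S_kF(0)$, the vector $v=-v_k+(1-t_k)y_k$ satisfies
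\[
|v|\le3\Lambda,\qquad|\bm r+\bm Jv|\le C\Lambda^2\mu.
\]
Therefore \eqref{eq:opt} and Lemma \ref{lem:deloc} yield
\begin{equation}\label{eq:w2}
|\zeta|\le C\Lambda^2\mu,\qquad|\Delta|_*\le C\Lambda^2 .
\end{equation}
The same bound holds at all earlier steps, so
\[
|\theta(k+1)-\theta(0)|_*\le CK_0\eta\Lambda^2\le\Lambda^3.
\]
Lemma \ref{lem:flat}(1) now gives $\|\phi_{\theta(k+1)}-\phi_\theta\|\le C\eta\Lambda^3$. Together with \eqref{eq:w1}, this implies $\|e_{k+1}\|\le h$.

\emph{Step 3: the increment of $\mathcal V_k$.} By \eqref{eq:F}, \eqref{eq:lin} and $1-t_{k+1}=(1-\eta)(1-t_k)$,
\[
S_kZ_{k+1}=(1-\eta)z+\eta\zeta+\mathcal O(\Lambda^6\eta^2),\qquad
v_{k+1}=v_k+\eta\Delta-(t_{k+1}-t_k)y_k .
\]
Consider the vector $X=\big((1-\eta)z+\eta\zeta,\ \mu(v_k+\eta\Delta),\ \mu\big)$. Expanding its square and using $\mu^2\Delta=-\bm J^T\zeta$, we get
\begin{align*}
|X|^2&\le\mathcal V_k^2+2\eta\big(\langle z,\zeta\rangle+\mu^2\langle v_k,\Delta\rangle\big)+C\eta^2\Lambda^4\mu^2\\
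&=\mathcal V_k^2+2\eta\langle z-\bm Jv_k,\zeta\rangle+C\eta^2\Lambda^4\mu^2\\
&\le\mathcal V_k^2+C\Lambda^6\mu^5,
\end{align*}
where the last inequality follows from \eqref{eq:w1} and \eqref{eq:w2}. Since $\mathcal V_k\ge\mu$, this gives $|X|\le\mathcal V_k+C\Lambda^6\mu^4$.

By \eqref{eq:batch}, changing the batch costs $|S_{k+1}Z_{k+1}|^2-|S_kZ_{k+1}|^2\le C\mu^5$, which contributes at most $C\mu^4$ to $\mathcal V_{k+1}$. The triangle inequality therefore yields
\[
\mathcal V_{k+1}\le\mathcal V_k+\Lambda\mu(t_{k+1}-t_k)+C\Lambda^6\mu^4 .
\]
Summing over the steps gives $\mathcal V_{k+1}\le\mu+\Lambda\mu+CK_0\Lambda^6\mu^4\le2\Lambda\mu$. This closes the induction.

Finally, Step 1 also applies at $k=K_0$, and $1-t_{K_0}\le e^{-\eta K_0}\le\mu$. Hence
\[
\|E(K_0)\|\le C\Lambda^2\mu+C\mu\le h^4=\omega_0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Define $G_0=0$ and $G_{s+1}=6G_s+2+2C_1$. Since $2^\ell\le N$, we have $G_\ell\le C6^\ell\le CN^3\le\Lambda$. The total number of steps is less than $K_0+N\le h^{-11}$, so $\mathcal G$ covers every batch used below.

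\begin{lemma}\label{lem:rec}
Let $0\le i\le j\le\ell$. Suppose that an iterate $\theta$ satisfies
\[
\phi_\theta-u^*\in\K(R_i,\rho_{i,j}),\qquad|\theta-\theta(0)|_*+G_{j-i}R_i\le h^{-2}.
\]
If $i=0$, suppose also that $\|\phi_\theta-u^*\|\le\omega_0$. Then NGD with learning rate $1$ and damping sequence $\mathsf S(i,j)$ leads from $\theta$ to a point $\theta^+$ with
\[
\|\phi_{\theta^+}-u^*\|\le\omega_j,\qquad|\theta^+-\theta|_*\le G_{j-i}R_i .
\]
\end{lemma}

\begin{proof}
We use induction on $j-i$. If $i=j$, no step is taken. The conclusion is then a hypothesis when $j=0$, and follows from \eqref{eq:base} when $j\ge1$.

Let $i<j$ and write $G=G_{j-i-1}$. We follow the three parts of \eqref{eq:sched}.

Since $\rho_{i,j}\le\rho_{i,j-1}$, the induction hypothesis applies to $\mathsf S(i,j-1)$. It leads to $\theta'\in\Theta$ with
\[
|\theta'-\theta|_*\le GR_i,\qquad\|\phi_{\theta'}-u^*\|\le\omega_{j-1}\le\min\{h,\sqrt{\rho_{i,j}}\}.
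\]
The finer information available at $\theta$ survives these steps. Indeed, by \eqref{eq:persist},
\[
\phi_{\theta'}-u^*\in\K\big((1+2G)R_i,\,2\rho_{i,j}\big).
\]

Since $(1+2G)R_i\le\Lambda/h\le h^{-2}$, Lemma \ref{lem:step} applies to the step with damping $\lambda_{i,j}$. It leads to $\theta''$ with
\[
|\theta''-\theta'|_*\le(2+4G+2C_1)R_i\le\Lambda R_i.
\]
Thus $|\theta''-\theta|_*\le(G_{j-i}-G)R_i$. In particular, $|\theta''-\theta(0)|_*+GR_{i+1}\le h^{-2}$, and $\theta''\in\Theta$. The second part of Lemma \ref{lem:step} and \eqref{eq:arith} give
\[
\phi_{\theta''}-u^*\in\K(h^{30}\Lambda^2R_i^2,\,C\Lambda^2\rho_{i,j})\subset\K(R_{i+1},\rho_{i+1,j}).
\]

The induction hypothesis now applies to $\mathsf S(i+1,j)$, started at $\theta''$. It gives $\|\phi_{\theta^+}-u^*\|\le\omega_j$ and $|\theta^+-\theta''|_*\le GR_{i+1}\le GR_i$. Adding the movements completes the proof.
\end{proof}

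\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:warm}, \eqref{eq:persist} and Lemma \ref{lem:flat}(4),
\[
E(K_0)\in\K\big(2\Lambda^3+\Lambda,\,C\tau_N(u^*)\big)\subset\K(R_0,\rho_{0,\ell}),\qquad\|E(K_0)\|\le\omega_0.
\]
Moreover, $\Lambda^3+G_\ell R_0\le h^{-2}$. Hence Lemma \ref{lem:rec} applies at $\theta(K_0)$ with $i=0$ and any $j\le\ell$. Since $\mathsf S(0,j)$ consists of the first $2^j-1$ entries of $\mathsf S(0,\ell)$, we conclude that
\[
\|E(K_0+2^j-1)\|\le\omega_j\le h^{2^j}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:cost}}
\begin{proof}
Take $b,m,n$ as small as allowed in Section 2. Let $\ell\ge1$ be the least integer with $h^{2^\ell}\le\epsilon$. For small $\epsilon$ we have $h>\epsilon$, so minimality gives $h^{2^\ell}\ge\epsilon^2$. Therefore
\[
\tau_N(u^*)\le C\exp\big(-c\log^{1+1/\kappa}(1/\epsilon)\big)\le\epsilon^{20}\le h^{10\cdot2^\ell},
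\]
and $\ell$ is admissible. Theorem \ref{thm:main} gives error at most $\epsilon$ within $h^{-11}$ iterations. In the linear case, Theorem \ref{thm:linear} needs only $\ell=\mathcal O(\log\log(1/\epsilon))$ iterations. Each iteration takes $\mathcal O(n^2m+n^3)$ operations, including the evaluations of $\sigma$, the $\Phi_i$ and their derivatives. The cost bound follows from \eqref{eq:par}.

If $u^*$ is only smooth, take $N=\lceil\epsilon^{-\vartheta'}\rceil$ with a sufficiently small fixed $\vartheta'>0$. Then $\tau_N(u^*)\le\epsilon^{20}$ for small $\epsilon$, and the same argument applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cont}}
\begin{proof}
The proofs in Appendix A use Assumption \ref{ass:pde}(a) only through $F(u^*)=0$. Lemmas \ref{lem:stab} and \ref{lem:deloc} hold for $F^t$ near $u_t$, uniformly in $t$. It therefore suffices to prove the conclusion of Lemma \ref{lem:warm} for the new warm-up.

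Take $t_k=k/K_0$. We show by induction that $\theta(k)\in\Theta$, $|v_k|\le2\Lambda$ and $\|e_k\|\le\Lambda^3\mu$. This is clear for $k=0$. Suppose that it holds up to $k$, and put
\[
\theta=\theta(k),\qquad v=\theta-\bar\theta_{k+1},\qquad e=\phi_\theta-u_{t_{k+1}}.
\]
Then $|v|\le|v_k|+\Lambda/K_0\le3\Lambda$ and $\|e\|\le2\Lambda^3\mu$. By \eqref{eq:F} and \eqref{eq:lift}, $\bm r=\bm Jv+\chi$ with $|\chi|\le C\Lambda^6\mu^2$. Using $-v$ in \eqref{eq:opt} gives $|\zeta|\le C\Lambda\mu$ and $|\Delta|\le C\Lambda$. Since $v_{k+1}=v+\Delta$,
\[
|v_{k+1}|^2\le|v|^2+2\langle v+\Delta,\Delta\rangle=|v|^2-\frac2{\mu^2}\langle\zeta-\chi,\zeta\rangle\le|v|^2+\frac{|\chi|^2}{2\mu^2}.
\]
Thus $(1+|v_k|^2)^{1/2}$ grows by at most $\Lambda/K_0+C\Lambda^{12}\mu^2$ in each step. Summing gives $|v_{k+1}|\le2\Lambda$. By Lemma \ref{lem:deloc}, we also have $|\theta(k+1)-\theta(0)|_\infty\le CK_0\Lambda h^{30}$. Hence $|\theta(k+1)-\theta(0)|_*\le3\Lambda$.

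Next, $\dist(e+T_\theta\Delta,\PP)\le3\mu^2$, so Lemma \ref{lem:stab} gives
\[
\|e+T_\theta\Delta\|\le\Lambda(|\zeta|+C\|e\|^2)+C\Lambda\mu^2\le C\Lambda^2\mu .
\]
By \eqref{eq:lin}, $\|e_{k+1}\|\le\Lambda^3\mu$. This closes the induction, and $\|E(K_0)\|\le\Lambda^3\mu\le\omega_0$.
\end{proof}

\section{Proof of Section 5}

Functions that are smooth up to the boundary of a bounded Lipschitz domain have compactly supported smooth extensions. It is therefore enough to construct each path on $[0,1]\times\bar\Omega$.

\subsection{Proof of Proposition \ref{prop:ell}}
\begin{proof}
For (1), take $u_t=tu^*$. The maximum principle gives $\|e\|_\infty\le C\|F'(u_t)e\|_\infty$.

For (2), we may absorb constants into $f$ and assume that $G(0)=\psi(0)=0$. By the Evans--Krylov and Schauder theory \cite[Chapters 6 and 17]{GT}, the problem with data $(tf,tg)$ has a unique solution $u_t\in C^\infty(\bar\Omega)$ for every $t$. Its linearization is uniformly elliptic, with zeroth-order coefficient $-\psi'(u_t)\le0$. With Dirichlet conditions, it is thus an isomorphism between the usual H\"older spaces of every order. The implicit function theorem shows that $u_t$ is smooth in $t$. The maximum principle \cite[Theorem 3.7]{GT} gives $\|e\|_\infty\le C\|F'(u_t)e\|_\infty$, uniformly on $[0,1]$. Finally, a smooth solution of an analytic elliptic Dirichlet problem is analytic up to the boundary \cite{Mor}.
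\end{proof}

\subsection{Proof of Proposition \ref{prop:NS}}
\begin{proof}
\emph{The path.} In case (1), let $u_t$ be the global smooth solution with initial value $tV^0$ \cite{Tem}. The linearized periodic equations are well posed in every Sobolev space, so the implicit function theorem gives smooth dependence on $t$. In cases (2) and (3), let
\[
u_t(s,y)=\big(tV(ts,y),\ t^2P(ts,y)\big).
\]
This solves \eqref{eq:NS} with viscosity $t\nu$ and initial value $tV^0$. For $\nu=0$, this is Assumption \ref{ass:pde}(a). For $\nu>0$, we take this problem as $F^t$.

\emph{Stability.} We use an energy estimate as in \cite{DJM}. Let $e=(v,\pi)$ with $\|e\|=1$, and let $\varrho\le C$ be the supremum of all linearized residuals. With $U$ the velocity of $u_t$ and $\nu'\in[0,\nu]$ its viscosity, we have
\[
\partial_sv+U\cdot\nabla v+v\cdot\nabla U-\nu'\Delta v+\nabla\pi=\mathcal O(\varrho).
\]
The quantities $\nabla\cdot v$, $v(0,\cdot)$ and $\pi(\cdot,0)$ are $\mathcal O(\varrho)$, and so are the jumps of $v$, $\nabla v$ and $\pi$ between opposite faces. Multiply the equation by $v$ and integrate by parts in space. The boundary terms on opposite faces cancel up to $\mathcal O(\varrho)$, so
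\[
\frac{d}{ds}\int|v|^2dy\le C\int|v|^2dy+C\varrho .
\]
Gr\"onwall's inequality gives $\|v\|_{L^2(\Omega)}\le C\varrho^{1/2}$. Since $\|v\|_{C^3}\le1$, the Gagliardo--Nirenberg inequality gives
\[
\|v\|_{C^2}\le C\|v\|_{L^2}^{2/(d+6)}\le C\varrho^{1/(d+6)}.
\]
The equation yields the same bound for $\nabla\pi$, and the normalization then yields it for $\pi$. This proves (b) by homogeneity.

\emph{Regularity.} Let $\|f\|_{(a)}=\sum_k|\hat f_k|e^{a|k|}$, where $\hat f_k$ are the spatial Fourier coefficients. A smooth solution with analytic initial value keeps a positive radius of spatial analyticity on $[0,T]$ \cite{FT,KV}. Thus $\|V(s)\|_{(a_0)}\le K$ for some $K$ and $a_0\in(0,1]$. We claim that for a sufficiently large $H$,
\[
\|\partial_s^jV\|_{(a)}\le KH^j(j!)^2(a_0-a)^{-2j},\qquad0\le a<a_0,\quad j\ge0.
\]
For the induction step, put $a'=a+(a_0-a)/(j+1)$. Applying the Leray projection to \eqref{eq:NS} and differentiating $j$ times gives
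\[
\|\partial_s^{j+1}V\|_{(a)}\le\frac{C(j+1)^2}{(a_0-a)^2}\Big(\|\partial_s^jV\|_{(a')}+\|\partial_s^j(V\otimes V)\|_{(a')}\Big).
\]
The norms are submultiplicative, $\sum_i\binom ji^{-1}\le3$, and $(1+1/j)^{2j}\le e^2$ for $j\ge1$. The claim follows from the Leibniz rule. Hence $V$ satisfies Gevrey bounds of order $2$ on the box $\bar\Omega$, and so does $P$ by \eqref{eq:NS} and the normalization. Such a function has a compactly supported extension in the same Gevrey class \cite{Bru}.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:W}
Let $\nu$ be a probability measure on $[-1,1]^D$, and let $\nu_n$ be the empirical measure of $n$ independent samples. If $\beta,\delta\in(0,1)$ and $n\ge C_D\beta^{-2}(\beta^{-D}+\log(1/\delta))$, then $W_1(\nu_n,\nu)\le\beta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Divide the cube into $K\le C_D\beta^{-D}$ cells of diameter at most $\beta/4$. Then
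\[
W_1(\nu_n,\nu)\le\beta/2+2\sqrt D\,\max_U\big(\nu_n(U)-\nu(U)\big),
\]
where $U$ ranges over unions of cells. By Hoeffding's inequality, the maximum exceeds $s$ with probability at most $2^Ke^{-2ns^2}$. Take $s=\beta/(4\sqrt D)$.
\end{proof}

For the event $\mathcal G$, we apply this lemma with $\beta=h^{25}$ to the batches, and with $\beta=h^2$ to the points $w_r(0)/N$, $r\le m/2$.

We use two classical inequalities. Let $Q$ be a polynomial of degree at most $M$ in each variable, on a cube in $\R^D$ with side length at least $2$. Markov's inequality and the expansion in Legendre polynomials give
\begin{equation}\label{eq:markov}
\|\partial_jQ\|_\infty\le M^2\|Q\|_\infty,\qquad\|Q\|_\infty^2\le(M+1)^{2D}\operatorname{mean}(Q^2).
\end{equation}

\begin{lemma}\label{lem:inv}
With $M=N^3$, every $P\in\PP$ satisfies $\|P\|\le CM^{2p+d}\|P\|_{L^2(\Omega)}$.
\end{lemma}

\begin{proof}
By the interior cone condition, every point of $\bar\Omega$ lies in a parallelepiped contained in $\bar\Omega$ and congruent to a fixed one. Map it affinely onto $[-1,1]^d$. The transformed polynomial has degree at most $dM$ in each variable, so \eqref{eq:markov} applies.
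\end{proof}

\begin{lemma}\label{lem:cheb}
Let $B=[-N-h,N+h]^{d+1}$. For large $N$, there is a polynomial $\Pi(w,x)$ of degree at most $N^3$ in each variable such that
\[
\|\sigma(w^T\tilde x)-\Pi(w,x)\|_{C^{p+2}(B\times[-1,1]^d)}\le e^{-3N}.
\]
\end{lemma}

\begin{proof}
Put $w=(N+h)y$. For a small $c>0$, Assumption \ref{ass:act} shows that the function of $(y,x)$ is holomorphic and bounded by $CN$ on the product of the Bernstein ellipses with parameter $1+c/N$. Its tensor Chebyshev coefficient of index $k\in\mathbb N^{2d+1}$ is therefore at most $CN(1+c/N)^{-\sum_jk_j}$. By \eqref{eq:markov}, the corresponding basis polynomial has $C^{p+2}$ norm at most $C(1+\sum_jk_j)^{2p+4}$. The terms with $\max_jk_j>N^3$ thus have total norm at most $CN^Ce^{-cN^2/4}\le e^{-3N}$. Returning to the variable $w$ does not increase the derivatives.
\end{proof}

\end{document}
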